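\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathbb{I}_d}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\FIR}{\mathrm{FIR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{Attaining the Fisher Information Ratio in High Dimension\\ by Complex-Weighted Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
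\maketitle

\begin{abstract}
Active learners that minimize the Fisher information ratio (FIR) presume that the fitted parameter is unbiased and has the inverse Fisher information as its covariance. For maximum likelihood with $d$ parameters, this can be false until the number of labels is of order $d^2$. In this paper, we show that the right order for a well-spread query distribution is $d\log d$. We multiply each score by a random complex weight that has mean one and vanishing higher moments, solve the likelihood equation, and average the roots. For multi-class logistic regression, with any queries and any true parameter, the result attains the Cram\'er--Rao covariance in every direction, and hence FIR for every test distribution. The only condition is that the Cram\'er--Rao variances of the queried log-odds are at most a small constant over $\log(nc)$, for $n$ labels and $c$ classes. The dimension does not appear in this condition. Given a pilot estimate of constant accuracy, the result extends to a broad class of analytic classifiers, and the bias is exponentially small. We also show that no estimator can do without the logarithm.
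\end{abstract}

\section{Introduction}
\label{sec:intro}

A probabilistic classifier is trained on covariates labeled by an oracle, and is then used on covariates from a \emph{test} marginal $p$. An \emph{active} learner chooses the \emph{training} marginal $q$ itself. To choose well, it has to forecast how accurate the classifier will be after $n$ labels have been requested from $q$. For a parametric classifier the usual forecast is $\FIR/n$, where
\begin{equation}
\label{eq:FIR}
\FIR=\tr\big[\bI_q^{-1}\bI_p\big]
\end{equation}
is the \emph{Fisher information ratio}. Here $\bI_q$ and $\bI_p$ are the training and test Fisher information matrices at the true parameter $\theta_0\in\R^d$.

This objective was proposed for classification by Zhang and Oles~\cite{zhang}, and it underlies a family of querying algorithms~\cite{hoi,settles,chaudhuri,ash,chen}. Sourati et al.~\cite{sourati} placed the early algorithms in one framework and justified the objective. They proved that FIR bounds the expected asymptotic variance of the log-likelihood ratio of the maximum likelihood estimator (MLE). Their argument fixes $d$ and lets $n$ grow. Active learning, however, is used when labels are scarce. \emph{We ask how many labels are needed before some estimator actually delivers the accuracy that FIR forecasts.}

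Two features of active learning make this question difficult. First, $q$ is the output of an optimization, so it cannot be assumed Gaussian or otherwise generic. Second, $p$ differs from $q$, so the loss may be concentrated on one direction of the parameter space. In that direction the small biases of $d$ coordinates can add up, as in the incidental parameter problem of Neyman and Scott~\cite{neyman}.

The existing finite-sample analyses of FIR concern the MLE. Chaudhuri et al.~\cite{chaudhuri} and Ge et al.~\cite{ge} require sample sizes that are polynomial in several regularity constants. Chen and Biros~\cite{chen} assume sub-Gaussian marginals, and their sample size grows with the largest eigenvalue of $\bI_q^{-1}\bI_p$. For arbitrary queries and directions, the closest result is due to Jun et al.~\cite{jun}. Let $\xi^2$ be the largest Cram\'er--Rao variance of a queried log-odds, which is at best of order $d/n$. They show that the binary logistic MLE has errors of the Cram\'er--Rao order when $\xi^2\lesssim1/d$. This amounts to $n\gtrsim d^2$, a barrier that goes back to Portnoy~\cite{portnoy}.

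A natural response is to correct the bias, for instance as Firth~\cite{firth} did. Lin et al.~\cite{lin} showed that the jackknife lowers the requirement for smooth estimating equations to about $d^{3/2}$. The same scale limits the Wilks approximation in logistic regression~\cite{chardon}. Nearly linear sample sizes have been reached in more special settings. Sur and Cand\`es~\cite{sur} assume Gaussian covariates. Koltchinskii~\cite{kolt} iterates the bootstrap in models that admit a strong Gaussian approximation, with $d\le n^\alpha$ for a fixed $\alpha<1$. Expansions in $U$-statistics reach $d=n/\mathrm{polylog}(n)$ for least-squares functionals, which are explicit functions of moments~\cite{liu,chang}.

Here, we remove the bias to all orders at once, without expanding it. We reweight the likelihood equation as in the multiplier bootstrap~\cite{chatterjee}, but our weights are complex, with $\E Z=1$ and $\E Z^2=\E Z^3=\dots=0$. The closest precedent that we know of is Stefanski's use of imaginary noise to cancel Gaussian measurement error of known variance~\cite{stefanski,novick}. Our weights require no knowledge of the noise. The contributions of this paper are the following:
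\begin{itemize}
\item Constructing an estimator that has exponentially small bias and the Cram\'er--Rao covariance as soon as $1/\xi^2$ is logarithmically large, for analytic classifiers with a pilot estimate (section~\ref{subsec:estimator});
\item Removing the pilot for log-linear classifiers, which leaves a result with universal constants for all queries, all parameters and any number of classes (section~\ref{subsec:pilot});
\item Deducing that FIR gives the variance of the log-likelihood ratio and the excess log-loss, with the exact constants, at finite sample sizes (section~\ref{subsec:ratio});
\item Proving that the logarithm is necessary: with $o(d\log d)$ labels from a well-conditioned $q$, every estimator can miss FIR by a factor $d^{1-o(1)}$ (section~\ref{subsec:comparison}).
\end{itemize}

Sections~\ref{sec:framework} and~\ref{sec:background} fix the assumptions and recall the concentration inequalities that we use. The main argument is in section~\ref{sec:main}. Two further proofs are deferred to the appendices.

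\section{The Framework and Assumptions}
\label{sec:framework}

A covariate $x$ has a label $y\in\{1,\dots,c\}$, modeled by $p(y|x,\theta)$ with $\theta\in\R^d$. We write $\ell(\theta;x,y)=\log p(y|x,\theta)$. The training set is $(x_1,y_1),\dots,(x_n,y_n)$. Unless stated otherwise, we condition on the queries $x_i$, and the oracle draws the labels independently from $p(y|x_i,\theta_0)$. In an iterative algorithm, this describes one batch given the earlier ones. The score of the $i$-th pair, as a function of the displacement from $\theta_0$, is
\[
\psi_i(u):=\nabla_\theta\ell(\theta_0+u;x_i,y_i).
\]

We evaluate the scores at complex arguments. The symbol $\top$ denotes transposition, $*$ denotes conjugate transposition, and $\|\cdot\|$ is the Euclidean or operator norm. The classifiers of interest depend on $\theta$ through linear forms $a^\top\theta$, such as log-odds, which we call \emph{indices}. Let $\cA\subset\R^d$ be a known finite set of such vectors. For $u\in\C^d$ and a list $A$ of elements of $\cA$, put
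\[
\|u\|_\infty:=\max_{a\in\cA}|a^\top u|,\qquad
|u|_A^2:=\sum_{a\in A}|a^\top u|^2,\qquad
U(r):=\{u\in\C^d:\|u\|_\infty\le r\}.
\]
We make the following assumptions, with a constant $K\ge1$:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} \textit{(Centering):} The training pairs are independent, $\E\psi_i(0)=0$ for every $i$, and the matrix $J:=-\sum_i\E D\psi_i(0)$ is positive definite.
\item\label{A2} \textit{(Analyticity):} Each $\psi_i$ extends holomorphically to a neighborhood of $U(1)$. There is a measure $\nu_i$ of mass at most $K$, determined by the $i$-th pair, on lists of at most $K$ elements of $\cA$, with the following property. Writing $|b|_i^2:=\int|b|_A^2\,d\nu_i(A)$, we have for all $u\in U(1)$ and $b,e,e'\in\C^d$:
\begin{gather*}
|b^\top\psi_i(0)|\le|b|_i,\qquad |b^\top D\psi_i(u)e|\le|b|_i|e|_i,\\
\big|b^\top D^2\psi_i(u)[e,e']\big|\le\int|b|_A|e|_A|e'|_A\,d\nu_i(A).
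\end{gather*}
\item\label{A3} \textit{(Domination):} $\sum_i\E|b|_i^2\le K\,b^*Jb$ for all $b\in\C^d$.
\end{enumerate}

Our main example is the \emph{log-linear} classifier $p(y|x,\theta)\propto\exp(\theta^\top\phi(x,y))$, with an arbitrary feature map $\phi$. It includes binary and multi-class logistic regression and conditional random fields. Its indices are the log-odds, given by the vectors $a_{yy'}(x):=\phi(x,y)-\phi(x,y')$. For this classifier the assumptions ask only that $J$ be invertible.

\begin{lemma}
\label{lem:loglinear}
A log-linear classifier with $J\succ0$ satisfies \ref{A1}--\ref{A3} with $\cA=\{a_{yy'}(x_i)\}$ and a universal constant $K$.
\end{lemma}
\begin{proof}
Fix $i$, drop $x_i$ from the notation, and write $p_y(u)=p(y|x_i,\theta_0+u)$. Then
\begin{equation}
\label{eq:py}
p_y(u)=p_y(0)\Big/\sum_{y'}p_{y'}(0)\exp(a_{y'y}^\top u).
\end{equation}
On $U(1)$ the denominator has real part at least $e^{-1}\cos1>1/6$. Hence $p_y$ is holomorphic there and $|p_y(u)|\le6p_y(0)$. Differentiation gives
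\begin{gather}
\psi_i(u)=\sum_{y}p_y(u)a_{y_iy},\qquad \nabla p_y(u)=p_y(u)\sum_{y''}p_{y''}(u)a_{yy''},\nonumber\\
-D\psi_i(u)=\frac12\sum_{y,y'}p_y(u)p_{y'}(u)\,a_{yy'}a_{yy'}^\top.\label{eq:hess}
\end{gather}
Let $Y,Y',Y''$ be independent with law $p_y(0)$. Take for $\nu_i$ the law of the list $(a_{y_iY},a_{YY'},a_{YY''},a_{Y'Y''})$, multiplied by $6^3$. The three bounds of \ref{A2} follow from the formulas above. Finally, $\E a_{YY'}a_{YY'}^\top=-2D\psi_i(0)$, which gives \ref{A3}.
\end{proof}

\begin{remark}
\label{rem:index}
\normalfont The assumptions do not require a concave likelihood. Let $\ell(\theta;x,y)=g_y(\Phi(x)\theta)$, where $\Phi(x)$ is a $k\times d$ matrix. Suppose that each $g_y$ is holomorphic, with its first three derivatives bounded by $B$, near the polydiscs of radius $\rho$ around the points $\Phi(x_i)\theta_0$. Suppose also that $\sum_i\Phi(x_i)^\top\Phi(x_i)\preceq BJ$. Take for $\nu_i$ a multiple of the point mass at the list of rows of $\Phi(x_i)/\rho$. Then \ref{A2} and \ref{A3} hold with $K$ depending only on $k$, $B$ and $\rho$. This covers probit models with bounded indices, and well-conditioned networks with a fixed number of analytic hidden units.
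\end{remark}

\section{Background}
\label{sec:background}

\subsection{Fisher Information and Standard Errors}

Let $\bI(x,\theta)$ be the Fisher information of one label at $x$. Its averages at $\theta_0$ over $q$ and $p$ are the matrices $\bI_q$ and $\bI_p$ of~\eqref{eq:FIR}. If $q$ is the empirical distribution of the queries, then $J=n\bI_q$. The total score $S:=\sum_i\psi_i(0)$ has covariance $J$, so $J^{-1}S$ has the Cram\'er--Rao covariance $J^{-1}$. Consequently, an estimator with error $J^{-1}S$ would have risk exactly $\FIR/n$ in the loss
\[
\|\hat\theta-\theta_0\|_p^2:=(\hat\theta-\theta_0)^\top\bI_p(\hat\theta-\theta_0).
\]
Our results are stated in terms of
\[
\sigma_b^2:=b^\top J^{-1}b,\qquad \xi:=\max_{a\in\cA}\sigma_a,\qquad N:=n+|\cA|.
\]
Thus $\xi$ is the largest standard error of an index. Since $J\succ0$, the set $\cA$ spans $\R^d$, and therefore $d\le N$. We write $\E[X;\cE]$ for $\E[X\mathbf 1_\cE]$.

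\subsection{Some Concentration Inequalities}

\begin{theorem}[Tropp~\cite{tropp}, Theorem 1.6]
\label{thm:bernstein}
Let $X_i$ be independent, centered, complex $d\times d$ matrices with $\|X_i\|\le R$. Suppose that $\sum_i\E X_iX_i^*$ and $\sum_i\E X_i^*X_i$ have norm at most $v$. Then
\[
\PP\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).
\]
\end{theorem}

Let $f$ be a bounded function of $n$ independent variables. Let $f^j$ be its value when the $j$-th variable is replaced by an independent copy, and let $\E'$ denote expectation over the copies. For real $f$, put $V(f):=\sum_j\E'(f-f^j)_+^2$.

\begin{theorem}[Boucheron et al.~\cite{blm}, Theorems 3.1 and 6.15]
\label{thm:blm}
The Efron--Stein inequality $\E|f-\E f|^2\le\frac12\sum_j\E|f-f^j|^2$ holds. Moreover, for real $f$ and $\lambda>0$,
\[
\E[\lambda fe^{\lambda f}]-\E e^{\lambda f}\log\E e^{\lambda f}\le\lambda^2\,\E[V(f)e^{\lambda f}].
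\]
\end{theorem}

We will only control $V(f)$ outside a rare event, so we need a variant of Herbst's argument.

\begin{lemma}
\label{lem:herbst}
Suppose that $0\le f\le1$, that $\PP(V(f)>v)\le\delta$, and that $n\delta e^{\lambda_0}\le v$ for some $\lambda_0>0$. Then, for $t>0$,
\[
\PP(f\ge\E f+t)\le\exp\big(-\min\{t^2/(8v),\,\lambda_0t/2\}\big).
\]
\end{lemma}
\begin{proof}
We always have $V(f)\le n$ and $\E e^{\lambda f}\ge1$. So $\E[V(f)e^{\lambda f}]\le2v\,\E e^{\lambda f}$ for $0<\lambda\le\lambda_0$. By Theorem~\ref{thm:blm}, the function $\lambda^{-1}\log\E e^{\lambda f}$ has derivative at most $2v$ on this range. Hence $\log\E e^{\lambda(f-\E f)}\le2v\lambda^2$. Apply Markov's inequality with $\lambda=\min\{t/(4v),\lambda_0\}$.
\end{proof}

\section{Fisher Information Ratio as a Finite-Sample Risk}
\label{sec:main}

In this section, we define the estimator and show that its error is close to $J^{-1}S$ in every direction. We then translate this into statements about FIR. The letters $C$ and $\gamma$ denote positive constants that depend only on $K$ and may change from line to line.

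\subsection{Distribution of the Complex-Weighted MLE}
\label{subsec:estimator}

Let $Z=2e^{\mathrm i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on $[-\pi,\pi]$. Then $\E Z=1$ and $\E Z^m=0$ for all $m\ge2$. Therefore
\begin{equation}
\label{eq:Z}
\E g(Z)=g(0)+g'(0)\qquad\text{for every $g$ holomorphic on $\{|z|<3\}$.}
\end{equation}
Algorithm~\ref{alg:main} uses independent copies of $Z$ as weights. Throughout, $r:=1/(180K^{3/2})$.

\begin{algorithm}[h]
\caption{Complex-weighted maximum likelihood}
\label{alg:main}
\DontPrintSemicolon
\textbf{Inputs:} The training set; a pilot estimate $\tilde\theta\in\R^d$\;
\textbf{Output:} The estimate $\hat\theta$\;
\nl Let $Z_1,\dots,Z_n$ be independent copies of $Z$, independent of the data and the pilot.\;
\nl If $\sum_iZ_i\nabla_\theta\ell(\theta;x_i,y_i)=0$ has exactly one solution in $\tilde\theta+U(2r)$, call it $\theta(Z)$. Otherwise put $\theta(Z)=\tilde\theta$.\;
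\nl \textbf{return} $\hat\theta=\re\E_Z\,\theta(Z)$\;
\end{algorithm}

The bias of the MLE arises because each observation enters the root nonlinearly. By~\eqref{eq:Z}, averaging over $Z_j$ leaves only the part of the root that is affine in the $j$-th score. The pilot serves only to single out a root, and it may depend on the training set.

\begin{theorem}
\label{thm:main}
Assume \ref{A1}--\ref{A3}. There is $\gamma_0>0$, depending only on $K$, such that the following holds whenever
\begin{equation}
\label{eq:cond}
\xi^2\log N\le\gamma_0.
\end{equation}
Let $\cE$ be the event $\{\|\tilde\theta-\theta_0\|_\infty\le r\}$. Then, for every $b\in\R^d$:
\begin{enumerate}[label=(\Roman*)]
\item $\E\big[(b^\top(\hat\theta-\theta_0-J^{-1}S))^2;\cE\big]\le C\,\xi^2\log N\cdot\sigma_b^2$.
\item $\PP\big(\cE\text{ and }|b^\top(\hat\theta-\theta_0)|>t\sigma_b\big)\le Ce^{-\gamma t^2}$ for $0\le t\le1/\xi$.
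\item If $\PP(\cE)=1$, then $|\E\,b^\top(\hat\theta-\theta_0)|\le e^{-\gamma/\xi^2}\sigma_b$.
\end{enumerate}
\end{theorem}

The difficulty is a circularity. Identity~\eqref{eq:Z} removes the bias only while the root stays in the region of analyticity, and the root stays there only while its bias is small. We break the circle by switching on the noise one observation at a time.

After a real linear change of parameter, we may assume that $J=\Id$. Then $\|a\|\le\xi$ for $a\in\cA$. By \ref{A2}, for all $b\in\C^d$ and $v\in U(1)$,
\begin{equation}
\label{eq:basic}
|b|_i\le K\|b\|_\infty\le K\xi\|b\|,\qquad
|b^\top(\psi_i(v)-\psi_i(0))|\le K\|v\|_\infty|b|_i.
\end{equation}
In particular $\|\psi_i(v)\|\le C\xi$. Also $\|v\|^2=v^*Jv\le\sum_i\E|v|_i^2$, so every $v\in U(1)$ has $\|v\|\le K\sqrt n$. We will often use~\eqref{eq:cond} to absorb fixed powers of $N$ and $1/\xi$ into a factor $e^{-\gamma/\xi^2}$.

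A \emph{configuration} is a value of the $n$ triples $(x_i,y_i,Z_i)$. In deterministic statements we allow any weights with $|Z_i|\le3$. Let $H_i=-D\psi_i(0)$, let $B_i$ be the real symmetric matrix with $b^*B_ib=|b|_i^2$, and put
\[
h:=\Big\|\sum_iZ_iH_i-\Id\Big\|,\qquad\beta:=\Big\|\sum_iB_i\Big\|.
\]
A configuration is \emph{good} if $h\le1/8$ and $\beta\le2K$. It is \emph{admissible} if $h\le1/4$ and $\beta\le3K$. Since $\|H_i\|,\|B_i\|\le K^2\xi^2$, changing one triple of a good configuration leaves it admissible. Moreover, $H_i^2$ and $B_i^2$ are both at most $K^2\xi^2B_i$. So Theorem~\ref{thm:bernstein} and \ref{A3} give
\begin{equation}
\label{eq:good}
\PP(\text{not good})\le e^{-\gamma/\xi^2},\qquad\E[h^2;\text{good}]\le C\xi^2\log N.
\end{equation}
For $0\le k\le n$, define
\[
F_k(u):=\sum_{i\le k}Z_i\psi_i(u)+\sum_{i>k}Z_i\big(\psi_i(u)-\psi_i(0)\big).
\]
Then $F_0(0)=0$, and $F_n=0$ is the equation of Algorithm~\ref{alg:main}.

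\begin{lemma}
\label{lem:root}
Let the configuration be admissible and let $F=F_k$.
\begin{enumerate}[label=(\roman*)]
\item On $U(5r)$ we have $\|DF(u)+\Id\|\le h+9K^{3/2}\|u\|_\infty\le1/2$, and $F$ has at most one root there.
\item If $u\in U(3r)$ and $\|F(u)\|\le r/(2\xi)$, then $F$ has a root $u'\in U(4r)$ with $\|u'-u\|\le2\|F(u)\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The last bound of \ref{A2} gives $|b^\top(D\psi_i(u)-D\psi_i(0))e|\le\sqrt K\|u\|_\infty|b|_i|e|_i$. Summing with $|Z_i|\le3$ and $\beta\le3K$ proves the inequality in (i). Hence $v\mapsto v+F(v)$ is $\frac12$-Lipschitz on the convex set $U(5r)$, and it has at most one fixed point there. In (ii), this map sends the Euclidean ball of radius $2\|F(u)\|$ around $u$ into itself, and this ball lies in $U(4r)$.
\end{proof}

Each summand of $F_k$ has norm at most $C\xi$, so part (ii) has the following consequence.
\begin{quote}
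$(\star)$ Suppose that $F_k$ has a root in $U(3r)$, and that we change one triple or change $k$ by one. If the resulting configuration is admissible, then the new equation has a root that is within $C\xi$ of the old one in $\|\cdot\|$, and within $C\xi^2$ in $\|\cdot\|_\infty$.
\end{quote}
If the configuration is admissible and $F_k$ has a root in $U(5r)$, we call the root $u_k$ and put $M_k=\|u_k\|_\infty$. Otherwise we put $u_k=0$ and $M_k=\infty$. Let $\cR_k$ be the event that the configuration is good and $M_k\le2r$. The next lemma is where the complex weights act.

\begin{lemma}
\label{lem:mean}
For $1\le k\le n$, we have $\|\E u_k-\E u_{k-1}\|\le C\sqrt n\,\PP(\cR_{k-1}^c)$.
\end{lemma}
\begin{proof}
The maps $F_k$ and $F_{k-1}$ differ only in their $k$-th summand. Let $G$ be the sum of the other summands. Let $\cW$ be the event that
\[
\Big\|\sum_{i\ne k}Z_iH_i-\Id\Big\|\le\frac16,\qquad\Big\|\sum_{i\ne k}B_i\Big\|\le2K,\qquad G\text{ has a root }w\in U(3r).
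\]
This event does not depend on the $k$-th triple. By $(\star)$, applied to setting $Z_k=0$, it contains $\cR_{k-1}$.

On $\cW$, the configuration is admissible for every value of $(x_k,y_k)$ and every weight $Z_k=z$ with $|z|\le3$. By $(\star)$, for $\tau\in\{0,1\}$ the equation
\[
G(u)+z\big(\psi_k(u)-\tau\psi_k(0)\big)=0
\]
has a root $u^\tau(z)\in U(4r)$. This root is unique and its Jacobian is invertible. By the implicit function theorem it is holomorphic in $|z|<3$, with
\[
u^\tau(0)=w,\qquad\frac{du^\tau}{dz}(0)=-DG(w)^{-1}\big(\psi_k(w)-\tau\psi_k(0)\big).
\]
We have $u_k=u^0(Z_k)$ and $u_{k-1}=u^1(Z_k)$. So on $\cW$, identity~\eqref{eq:Z} gives
\[
\E_{Z_k}[u_k-u_{k-1}]=-DG(w)^{-1}\psi_k(0).
\]
The matrix on the right does not depend on $(x_k,y_k)$, and $\E\psi_k(0)=0$. Hence $\E[u_k-u_{k-1};\cW]=0$. Outside $\cW$, we use $\|u_k-u_{k-1}\|\le C\sqrt n$.
\end{proof}

We also need a dimension-free bound on the sensitivity of the root. Let $\Delta_j=u_k^j-u_k$ be the change in $u_k$ when the $j$-th triple is replaced by an independent copy. Quantities belonging to the copy are marked by a prime.

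\begin{lemma}
\label{lem:stable}
On $\cR_k$, for every $b\in\C^d$,
\begin{equation}
\label{eq:stable1}
\sum_j\E'|b^\top\Delta_j|^2\le C\|b\|^2.
\end{equation}
If $k=n$ and $g_j:=Z_j'\psi_j'(0)-Z_j\psi_j(0)$, then also
\begin{equation}
\label{eq:stable2}
\sum_j\E'|b^\top(\Delta_j-g_j)|^2\le C(h+M_n+\xi^2)^2\|b\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Write $F=F_k$ and $u=u_k$. By $(\star)$, the point $u+\Delta_j$ is a root of $F^j$, and $\|\Delta_j\|\le C\xi$. Put $f_j:=(F^j-F)(u+\Delta_j)=-F(u+\Delta_j)$. Only the $j$-th summands contribute to $F^j-F$, so~\eqref{eq:basic} gives $|b^\top f_j|\le C(|b|_j+|b|_j')$. By goodness and \ref{A3},
\begin{equation}
\label{eq:sumb}
\sum_j\E'\big(|b|_j^2+|b|_j'^2\big)\le3K\|b\|^2.
\end{equation}
Let $Q=-DF(u)$ and $\nu=\sum_i\nu_i$. Taylor's formula and \ref{A2} give
\[
Q\Delta_j=f_j+\rho_j,\qquad|b^\top\rho_j|\le\int|b|_A|\Delta_j|_A^2\,d\nu(A).
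\]
We have $\int|\Delta_j|_A^2\,d\nu\le\beta\|\Delta_j\|^2\le C\xi^2$. So the Cauchy--Schwarz inequality yields
\[
|b^\top\rho_j|^2\le C\xi^2\int|b|_A^2|\Delta_j|_A^2\,d\nu(A).
\]
Let $\Gamma<\infty$ be the supremum of the left side of~\eqref{eq:stable1} over unit vectors $b$. Applying this definition to each $a\in A$ shows that $\sum_j\E'|\Delta_j|_A^2\le K\xi^2\Gamma$. Therefore
\begin{equation}
\label{eq:rho}
\sum_j\E'|b^\top\rho_j|^2\le C\xi^4\Gamma\|b\|^2.
\end{equation}
The matrix $Q$ depends neither on $j$ nor on the copies, and $\|Q^{-1}\|\le2$. Hence~\eqref{eq:sumb} and~\eqref{eq:rho} give $\Gamma\le C+C\xi^4\Gamma$. This proves~\eqref{eq:stable1}.

For~\eqref{eq:stable2}, write
\[
\Delta_j-g_j=(\Id-Q)\Delta_j+(f_j-g_j)+\rho_j.
\]
The first term is bounded by Lemma~\ref{lem:root}(i) and~\eqref{eq:stable1}, and the third by~\eqref{eq:rho}. For the second,~\eqref{eq:basic} gives $|b^\top(f_j-g_j)|\le C(M_n+\xi^2)(|b|_j+|b|_j')$, and we apply~\eqref{eq:sumb}.
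\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $m_k:=\E\min\{M_k,r\}$.

\medskip\noindent\emph{Step 1: if $m_k\le r/2$, then the root is almost always small.}
Let $f=\min\{M_k,r\}$, and consider a good configuration. If $M_k\le2r$, choose $a\in\cA$ with $M_k=|a^\top u_k|$. Then $(f-f^j)_+\le|a^\top\Delta_j|$, so $V(f)\le C\xi^2$ by~\eqref{eq:stable1}. If $M_k>2r$, then every $M_k^j$ exceeds $r$, since otherwise $(\star)$ would give $M_k\le r+C\xi^2$. In that case $V(f)=0$.

By~\eqref{eq:good}, Lemma~\ref{lem:herbst} applies with $v=C\xi^2$ and $\lambda_0=\gamma/\xi^2$. Taking $t=r/2$, we obtain
\begin{equation}
\label{eq:delta}
\PP(M_k\ge r\text{ or not good})\le\delta:=e^{-\gamma_1/\xi^2},
\end{equation}
where $\gamma_1$ depends only on $K$. In particular $\PP(\cR_k^c)\le\delta$.

\medskip\noindent\emph{Step 2: if $m_0,\dots,m_k\le r/2$, then $m_k\le r/4$.}
Lemma~\ref{lem:mean},~\eqref{eq:delta} and $u_0=0$ give
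\begin{equation}
\label{eq:bias}
\|\E u_k\|\le Cn^{3/2}\delta.
\end{equation}
Let $\|b\|=1$. The Efron--Stein inequality and~\eqref{eq:stable1} bound the variance of $b^\top u_k$ by $C+Cn^2\delta$. Together with~\eqref{eq:bias}, this gives
\begin{equation}
\label{eq:second}
\E|b^\top u_k|^2\le C.
\end{equation}
So $f=\min\{1,\xi|b^\top u_k|\}$ has mean at most $C\xi$. On $\cR_k$ it satisfies $V(f)\le C\xi^2$. By Lemma~\ref{lem:herbst},
\begin{equation}
\label{eq:tail}
\PP(|b^\top u_k|\ge t)\le Ce^{-\gamma t^2},\qquad0\le t\le1/\xi.
\end{equation}
Since $\|u_k\|_\infty<1$, a union bound over $\cA$ gives
\begin{equation}
\label{eq:sup}
\E\|u_k\|_\infty^2\le C\xi^2\log N.
\end{equation}
Hence $m_k\le C\xi\sqrt{\log N}+\delta$, which is at most $r/4$ if $\gamma_0$ is small enough.

\medskip\noindent\emph{Step 3: induction.}
We have $m_0=r\,\PP(\text{not admissible})\le r/4$, and $(\star)$ gives $m_{k+1}\le m_k+C\xi^2$. So $m_k\le r/4$ implies $m_{k+1}\le r/2$, which Step 2 improves to $m_{k+1}\le r/4$. The constants in Steps 1 and 2 do not depend on $k$. Thus~\eqref{eq:delta}--\eqref{eq:sup} hold for $k=n$.

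\medskip\noindent\emph{Step 4: linearization.}
Let $W=u_n-\sum_iZ_i\psi_i(0)$. Then $\E W=\E u_n$ and $\|W\|\le Cn$. Apply the Efron--Stein inequality with~\eqref{eq:stable2}, and then use~\eqref{eq:good},~\eqref{eq:bias} and~\eqref{eq:sup}. For unit $b$, this gives
\begin{equation}
\label{eq:W}
\E|b^\top W|^2\le C\,\E\big[(h+M_n+\xi^2)^2;\cR_n\big]+Cn^3\delta\le C\xi^2\log N.
\end{equation}

\medskip\noindent\emph{Step 5: the estimator.}
On $\cE$ we have $\theta_0+U(r)\subseteq\tilde\theta+U(2r)\subseteq\theta_0+U(3r)$. So $\theta(Z)=\theta_0+u_n$ whenever $M_n\le r$. Since $\E Z_i=1$, it follows that on $\cE$
\[
\hat\theta-\theta_0=\re\E_Zu_n+\eta=S+\re\E_ZW+\eta,\qquad\|\eta\|\le C\sqrt n\,\PP_Z(M_n>r).
\]
By~\eqref{eq:delta}, $\E[\|\eta\|^2;\cE]\le Cn\delta$. Now (I) follows from~\eqref{eq:W} and Jensen's inequality, and (III) follows from~\eqref{eq:bias}.

For (II), let $\|b\|=1$ and $X=\min\{|b^\top u_n|,1/\xi\}$. On $\cE$,
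\[
|b^\top(\hat\theta-\theta_0)|\le\E_ZX+C\sqrt n\,\PP_Z\big(|b^\top u_n|>1/\xi\text{ or }M_n>r\big).
\]
By~\eqref{eq:tail} and Jensen's inequality, $\E\exp(\gamma(\E_ZX)^2)\le C$. The last term has mean at most $e^{-\gamma/\xi^2}$, so it exceeds one with probability at most $e^{-\gamma t^2}$ for every $t\le1/\xi$.
\end{proof}

The proof uses the oracle only through \ref{A1}--\ref{A3}. It therefore also covers a mis-specified model that satisfies them, for example when the pairs are drawn independently from a finite pool and $\theta_0$ maximizes the expected log-likelihood. The covariance of $J^{-1}S$ is then the usual sandwich matrix.

\subsection{Removing the Pilot}
\label{subsec:pilot}

For log-linear classifiers, the weighted equation supplies its own pilot. Fix a small universal constant $r_1\le r/2$. Given the training set, call $\theta\in\R^d$ a \emph{center} if
\[
\PP_Z\Big(\sum_iZ_i\nabla_\theta\ell(\,\cdot\,;x_i,y_i)\text{ has a root in }\theta+U(r_1)\Big)\ge\frac34.
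\]
Let $\tilde\theta$ be any center, or $0$ if there is none. Algorithm~\ref{alg:main} then depends on the training set alone.

\begin{theorem}
\label{thm:center}
There are universal constants $\gamma_0,\gamma>0$ with the following property. For every log-linear classifier, all queries and every $\theta_0\in\R^d$ with $J\succ0$ and $\xi^2\log(nc)\le\gamma_0$, this pilot satisfies $\PP(\cE)\ge1-e^{-\gamma/\xi^2}$, and conclusions (I) and (II) of Theorem~\ref{thm:main} hold with universal constants.
\end{theorem}

The proof is given in Appendix~\ref{app:center}. Conclusion (II) has the form of the confidence bound of Jun et al.~\cite{jun}, with the dimension in their condition replaced by $\log(nc)$.

\subsection{Establishing the Ratio}
\label{subsec:ratio}

We now return to the log-likelihood ratio at a test pair,
\[
\Lambda(x,y):=\ell(\hat\theta;x,y)-\ell(\theta_0;x,y).
\]
Sourati et al.~\cite{sourati} studied its variance for the MLE. Its negated mean is the excess log-loss considered by Zhang and Oles~\cite{zhang}. Below, $\E_p$ is expectation over the test pair, and the constants in $O(\cdot)$ are universal.

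\begin{corollary}
\label{cor:FIR}
Consider a log-linear classifier with $\bI_q\succ0$ and the estimator of Theorem~\ref{thm:center}. In each case below, suppose that $\varepsilon$ is less than a small universal constant.
\begin{enumerate}[label=(\Roman*)]
\item Let $q$ be the empirical distribution of the queries, and let $\varepsilon=\xi\sqrt{\log(nc)}$. For every test marginal $p$ with finite $\bI_p$,
\[
n\,\E\big[\|\hat\theta-\theta_0\|_p^2\,\big|\,\cE\big]=(1+O(\varepsilon))\,\FIR.
\]
\item Let $p$ and $q$ be supported on a finite pool $X$. Let the queries be drawn independently from $q$, or have empirical distribution $q$. Put
\[
\kappa:=\max_{x\in X,\,y,\,y'}a_{yy'}(x)^\top\bI_q^{-1}a_{yy'}(x),\qquad N':=nc|X|,\qquad\varepsilon=\sqrt{\frac{\kappa\log N'}{n}}.
\]
There is an event $\cF$ of probability at least $1-N'^{-10}$ such that
\begin{align*}
n\,\E_p\big[\Var(\Lambda(x,y)\,|\,\cF)\big]&=(1+O(\varepsilon))\,\FIR,\\
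-2n\,\E_p\big[\E(\Lambda(x,y)\,|\,\cF)\big]&=(1+O(\varepsilon))\,\FIR.
\end{align*}
\end{enumerate}
\end{corollary}
\begin{proof}
Normalize so that $n\bI_q=\Id$, and put $v=\hat\theta-\theta_0$. The vector $S$ is a sum of independent centered vectors of norm at most one, and has covariance $\Id$. So $\E(b^\top S)^4\le4$ for unit $b$. By the Cauchy--Schwarz inequality, conditioning on an event of probability $1-O(\varepsilon^2)$ changes the mean and covariance of $S$ by $O(\varepsilon)$ in norm.

(I) Theorem~\ref{thm:center} gives $\PP(\cE^c)=O(\varepsilon^2)$ and $\E[(v-S)(v-S)^\top|\cE]\preceq C\varepsilon^2\Id$. Hence $\|\E[vv^\top|\cE]-\Id\|=O(\varepsilon)$. Take the trace against $\bI_p$.

(II) By Theorem~\ref{thm:bernstein}, the matrix $J=\sum_i\bI(x_i,\theta_0)$ satisfies $\|J-\Id\|\le C\varepsilon$, except with probability $N'^{-12}$. Condition on such queries, and apply Theorem~\ref{thm:center}. Its tail bound, with $t=C\sqrt{\log N'}$, may be summed over all log-odds of the pool. This gives an event $\cF\subseteq\cE$ of the required probability on which $|a_{yy'}(x)^\top v|\le C\varepsilon$ for all $x\in X$ and all $y,y'$. Taking traces in~\eqref{eq:hess} shows that $\kappa\ge d$, so $\PP(\cF^c)=O(\varepsilon^2)$. Since $\|J^{-1}-\Id\|\le C\varepsilon$ on $\cF$, we again have $\E[(v-S)(v-S)^\top|\cF]\preceq C\varepsilon^2\Id$. Given $\cF$, both the covariance and the second moment of $v$ are therefore $\Id+O(\varepsilon)$.

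Let $s=\nabla_\theta\ell(\theta_0;x,y)$. Taylor's formula gives
\[
\Lambda(x,y)=s^\top v-D_x,\qquad D_x=\int_0^1(1-\tau)\,v^\top\bI(x,\theta_0+\tau v)v\,d\tau.
\]
On $\cF$, equations~\eqref{eq:py} and~\eqref{eq:hess} give $D_x=(\frac12+O(\varepsilon))\,v^\top\bI(x,\theta_0)v$ and $D_x\le C\varepsilon^2$. Since $\E_ps=0$, the second identity follows. For the first, note that $n\,\E_p\Var(s^\top v|\cF)=(1+O(\varepsilon))\FIR$, while $n\,\E_p\E[D_x^2|\cF]=O(\varepsilon^2)\FIR$.
\end{proof}

\section{Fisher Information Ratio with Few Labels}
\label{sec:practice}

We first discuss how the estimator is used, and then show that its sample size cannot be improved.

\subsection{Practical Issues}

\subsubsection{The Number of Labels}

Corollary~\ref{cor:FIR} needs $n$ to be a large multiple of $\kappa\log N'$. Suppose that all class probabilities on the pool are at least $\pi$, and let $q_D$ maximize $\log\det\bI_q$. Its optimality condition is that $\tr[\bI_{q_D}^{-1}\bI(x,\theta_0)]\le d$ for all $x\in X$, as in the theorem of Kiefer and Wolfowitz~\cite{kiefer}. Each $a_{yy'}(x)$ is a difference of two scores, so $q_D$ has $\kappa\le4d/\pi$.

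Now replace any $q$ by $(1-\alpha)q+\alpha q_D$. This multiplies FIR by at most $1/(1-\alpha)$ and ensures that $\kappa\le4d/(\alpha\pi)$. For fixed $\pi$ and a pool of polynomial size, every value of FIR, including the optimal one, is thus realized to any fixed relative accuracy with $O(d\log d)$ labels. Like the optimal $q$ itself, this mixture depends on $\theta_0$. By~\eqref{eq:py} and~\eqref{eq:hess}, an earlier estimate whose log-odds on the pool are accurate to $\varepsilon$ determines all the information matrices up to factors $e^{\pm2\varepsilon}$.

\subsubsection{Computing the Root}

Given a pilot, the root can be found by projected Fisher scoring. Let $0.9J\preceq\hat J\preceq1.1J$. For a log-linear classifier, $\hat J=\sum_i\bI(x_i,\tilde\theta)$ has this property on $\cE$. Starting from $\tilde\theta$, iterate
\[
\theta\ \leftarrow\ \mathrm{Proj}\Big(\theta+\hat J^{-1}\sum_iZ_i\nabla_\theta\ell(\theta;x_i,y_i)\Big),
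\]
where $\mathrm{Proj}$ is the projection onto the convex set $\tilde\theta+U(2r)$ in the norm defined by $\hat J$. On $\cE\cap\{M_n\le r\}$, Lemma~\ref{lem:root}(i) shows that this map is a contraction with ratio at most $(0.1+0.5)/0.9=2/3$. Its fixed point is $\theta(Z)$. We do not know whether the center of section~\ref{subsec:pilot} can always be found in polynomial time.

\subsubsection{Monte-Carlo Approximation}

The expectation over $Z$ can be replaced by an average over $m$ independent draws. By~\eqref{eq:second} and Step 5 above, this adds at most $CJ^{-1}/m$ to the second moment of the error on $\cE$. So $O(1/\varepsilon)$ draws suffice for relative accuracy $\varepsilon$ in the loss $\|\cdot\|_p^2$, whatever the dimension.

\subsection{Comparison with Other Estimators}
\label{subsec:comparison}

One example shows the limits of both the MLE and arbitrary estimators. Take binary logistic regression with $\theta_0\in[-1,1]^d$. Let $q$ be uniform on the standard basis $e_1,\dots,e_d$, and let $p$ be the point mass at $\bar x=(1/d,\dots,1/d)$. The label variances lie between $1/6$ and $1/4$. Hence $\kappa\le6d$ and $2/3\le\FIR\le3/2$ for every $\theta_0$.

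\begin{theorem}
\label{thm:lower}
In this example, let $d\to\infty$.
\begin{enumerate}[label=(\Roman*)]
\item Let $d\le n=o(d\log d)$. Let the queries be drawn independently from $q$, or let each $e_j$ be queried $n/d$ times. For every estimator $\hat\theta$ there is $\theta_0\in[-1,1]^d$ such that, with probability at least $1/2-o(1)$,
\[
\|\hat\theta-\theta_0\|_p^2\ \ge\ d^{1-o(1)}\,\FIR/n.
\]
\item Let $\theta_0=(1,\dots,1)$, and let each $e_j$ be queried $n/d$ times, where $d\log d\ll n\ll d^2$. With probability tending to one, the unconstrained MLE has loss of order $(d^2/n)\,\FIR/n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (I) shows that $\gamma_0$ in~\eqref{eq:cond} cannot be replaced by any quantity that tends to infinity with $N$. Table~\ref{tab:summary} summarizes the picture.

\begin{table}[h]
\centering
\caption{Is FIR attained for all $p$ and all $q$ with $\kappa=O(d)$? The number of classes is fixed and the pool has polynomial size.}
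\label{tab:summary}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Number of labels}&\textbf{MLE}&\textbf{Algorithm~\ref{alg:main}}&\textbf{Some estimator}\\
\hline\hline
$d\le n\ll d\log d$&no&no&no\\
\hline
$d\log d\ll n\ll d^2$&no&yes&yes\\
\hline
$d$ fixed, $n\to\infty$&yes~\cite{sourati}&yes&yes\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have determined when the Fisher information ratio of a query distribution becomes an attainable risk. For log-linear classifiers this happens as soon as the queried log-odds have Cram\'er--Rao variances below a constant over $\log(nc)$, and in general it does not happen earlier. Between $d\log d$ and $d^2$ labels, the querying objective is correct and only the maximum likelihood step can fail. Complex weights repair that step.

Some questions remain. Our pilot-free estimator is not known to run in polynomial time, and outside the log-linear family we assume that a pilot is given. The upper bound treats one batch of independent labels. The lower bound concerns a given query distribution, so it does not exclude a learner that saves the logarithm by allocating its queries differently.

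\appendix

\section{Proof of Theorem~\ref{thm:center}}
\label{app:center}

We have $N\le n+nc^2$. So by Lemma~\ref{lem:loglinear}, Theorem~\ref{thm:main} and its proof apply with universal constants. Normalize $J=\Id$. By~\eqref{eq:delta},~\eqref{eq:tail} and a union bound, $F_n$ has a root in $U(r_1)$ except with probability $e^{-\gamma/\xi^2}$. By Markov's inequality, $\theta_0$ is a center except with four times this probability.

It remains to fix labels for which $\theta_0$ is a center, and to show that every other center $\theta_1$ satisfies $\|\theta_1-\theta_0\|_\infty\le2r_1$. We will find weights for which the roots near the two centers coincide. The constants $C$ below do not depend on $r_1\le1/100$.

\medskip\noindent\emph{Comparison of information matrices.}
Equations~\eqref{eq:py} and~\eqref{eq:hess} hold around any real parameter $\theta$. For real $e$ they give
\begin{equation}
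\label{eq:realcomp}
\exp(-2\|e\|_\infty)\,\bI(x_i,\theta)\preceq\bI(x_i,\theta+e)\preceq\exp(2\|e\|_\infty)\,\bI(x_i,\theta).
\end{equation}
For complex $e\in U(1)$ and $b\in\C^d$ they give
\begin{equation}
\label{eq:complexcomp}
\big|b^*\big(\bI(x_i,\theta+e)-\bI(x_i,\theta)\big)b\big|\le C\|e\|_\infty\,b^*\bI(x_i,\theta)b.
\end{equation}
For $t\in\R^d$, define
\[
\bar H_i(t)=\int_0^1\bI(x_i,\theta_0+st)\,ds,\qquad D_i(t)=t^\top\bar H_i(t)t,
\]
and let $\bar H(t)$ and $D(t)$ be their sums over $i$. Let $\mathcal D=\theta_1-\theta_0+U(2r_1)$. From now on, $t$ is a minimizer of $D$ over the real points of $\mathcal D$, and we omit it as an argument. Note that $t$ does not depend on the weights.

\medskip\noindent\emph{No single query dominates.}
By~\eqref{eq:hess}, $\|\bar H_i\|\le\xi^2$. Put $T=\|t\|_\infty$, so that $\|t\|\ge T/\xi$. By~\eqref{eq:realcomp}, $\bar H\succeq\Id/(1+2T)$, and hence $D\ge T^2/(\xi^2(1+2T))$. On the other hand, $D_i\le T^2$ by~\eqref{eq:hess}. Also $D_i\le T$, since $D_i$ is the difference between the means of $t^\top\phi(x_i,y)$ under $\theta_0+t$ and under $\theta_0$. Together these bounds give $D_i\le3\xi^2D$. Since $\E|Z-1|^2=3$, we get
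\[
\E_Z\Big|\sum_i(Z_i-1)D_i\Big|^2\le9\xi^2D^2,\qquad
\E_Z\Big\|\sum_i(Z_i-1)\bar H_it\Big\|^2\le3\xi^2D.
\]
Let $P=\bar H+\Id$. By Markov's inequality and Theorem~\ref{thm:bernstein}, the following three bounds hold together with probability at least $2/3$ over the weights:
\begin{equation}
\label{eq:three}
\begin{gathered}
\Big|\sum_i(Z_i-1)D_i\Big|\le C\xi D,\qquad
\Big\|\sum_i(Z_i-1)\bar H_it\Big\|\le C\xi\sqrt D,\\
\Big\|\sum_i(Z_i-1)P^{-1/2}\bar H_iP^{-1/2}\Big\|\le C\xi\sqrt{\log N}.
\end{gathered}
\end{equation}
With probability at least $1/2$, there are roots both in $\theta_0+U(r_1)$ and in $\theta_1+U(r_1)$. Fix weights for which both events occur. Let $\Delta\in\mathcal D$ be the second root minus the first, and put $e=\Delta-t\in U(4r_1)$ and $E=\Delta^*\bar H\Delta$.

\medskip\noindent\emph{The quantity $E$ controls $t$ and $e$.}
The vector $\re\Delta$ is a real point of $\mathcal D$. So minimality and~\eqref{eq:realcomp} give
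\[
D\le D(\re\Delta)\le2(\re\Delta)^\top\bar H(\re\Delta)\le2E.
\]
By the triangle inequality, $e^*\bar He\le CE$.

To bound $\|e\|$, fix $i$ and let $w_{yy'}(s)=p(y|x_i,\theta_0+st)\,p(y'|x_i,\theta_0+st)$. We have
\[
w_{yy'}(0)\le2w_{yy'}(s)+2\Big(\sqrt{w_{yy'}(0)}-\sqrt{w_{yy'}(s)}\Big)^2.
\]
The sum of the squares over $(y,y')$ is at most the Kullback--Leibler divergence of $w(0)$ from $w(s)$. For $0\le s\le1$ this divergence is
\[
2\int_0^s(s-s')\,t^\top\bI(x_i,\theta_0+s't)t\,ds'\le2D_i.
\]
Substituting in~\eqref{eq:hess} and integrating over $s$, we obtain $e^*\bI(x_i,\theta_0)e\le2e^*\bar H_ie+2\|e\|_\infty^2D_i$. Summing over $i$ gives $\|e\|^2\le CE$, and so $e^*Pe\le CE$.

\medskip\noindent\emph{The roots coincide.}
Expand $\Delta=t+e$ and use~\eqref{eq:three} with the bounds just proved. This gives
\begin{equation}
\label{eq:final1}
\Big|\sum_iZ_i\Delta^*\bar H_i\Delta-E\Big|\le C\xi\sqrt{\log N}\,E.
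\end{equation}
The segment between the two roots consists of points $\theta_0+st+e_s$ with $e_s\in U(5r_1)$. Subtracting the two likelihood equations gives
\[
\sum_iZ_i\int_0^1\bI(x_i,\theta_0+st+e_s)\,ds\;\Delta=0.
\]
Multiply by $\Delta^*$ and use~\eqref{eq:complexcomp}. We obtain $|\sum_iZ_i\Delta^*\bar H_i\Delta|\le Cr_1E$. With~\eqref{eq:final1}, this yields
\[
E\le C\big(r_1+\xi\sqrt{\log N}\big)E.
\]
Choose first $r_1$ and then $\gamma_0$ so small that the factor on the right is less than one. Then $E=0$, and $\Delta=0$ because $\bar H\succ0$. Hence $\|\theta_1-\theta_0\|_\infty\le2r_1\le r$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Write $m=n/d$ and $\lambda(z)=\log(z/(1-z))$. The loss lies between $\frac16$ and $\frac14$ times $(\bar x^\top(\hat\theta-\theta_0))^2$.

\medskip\noindent(I) We use two priors with matching moments, following Lepski et al.~\cite{lepski}. Write $m=\alpha\log d$, where $\alpha\to0$. Let $k$ be the smallest odd integer above $3\log d/\log(1/\alpha)$. Then $k=o(\log d)$, $k>m$ for large $d$, and $d(em/k)^k\to0$.

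Let $z_l=1/3+l/(3k)$ for $0\le l\le k$. Let $\mu_0$ put mass $2^{1-k}\binom kl$ on $z_l$ for each even $l$, and let $\mu_1$ do the same for each odd $l$. The difference between the integrals of a function under $\mu_1$ and $\mu_0$ is $2^{1-k}$ times its $k$-th finite difference. So the two measures have the same moments of order less than $k$. Since $k$ is odd,
\[
\lambda^{(k)}(z)=(k-1)!\,\big(z^{-k}+(1-z)^{-k}\big)\ge(k-1)!\,2^k.
\]
By the mean value theorem for finite differences, the means of $\lambda$ under the two measures differ by
\[
g\ \ge\ \frac{2(k-1)!}{(3k)^k}\ \ge\ \frac2k(3e)^{-k}=d^{-o(1)}.
\]

Under the prior with index $\iota\in\{0,1\}$, the coordinates of $\theta_0$ are independent copies of $\lambda(z)$ with $z\sim\mu_\iota$. They lie in $[-1,1]$. With probability at least $1-d(em/k)^k$, every $e_j$ is queried fewer than $k$ times. Given such queries, the likelihood has degree less than $k$ in each success probability. The labels then have the same law under both priors. So the two laws of the training set are at total variation distance $o(1)$.

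Under each prior, $\bar x^\top\theta_0$ has variance at most $1/d$. It is therefore within $g/4$ of its mean with probability $1-o(1)$. On that event, an estimate of $\bar x^\top\theta_0$ with error less than $g/4$ identifies the prior. Hence, for some $\theta_0$, the error is at least $g/4$ with probability at least $1/2-o(1)$. The loss is then at least $d^{-o(1)}$, whereas $\FIR/n\le3/(2d)$.

\medskip\noindent(II) The $j$-th coordinate of the MLE is $\lambda(\hat z_j)$, where $\hat z_j$ is the frequency of successes in $m$ trials with success probability $z=e/(1+e)$. Since $m\gg\log d$, all $\hat z_j$ are within $0.1$ of $z$ with probability tending to one. Given this event, the coordinates are independent. By Taylor's formula, each has variance $O(1/m)$ and bias
\[
\frac{2z-1}{2mz(1-z)}+O(m^{-3/2}).
\]
So $\bar x^\top(\hat\theta-\theta_0)$ has mean of order $1/m$ and standard deviation $O(1/\sqrt{md})=o(1/m)$. With probability tending to one, the loss is of order $1/m^2=(d^2/n)/n$. \qed

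\end{document}
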